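# The second-order cost of an unknown reward family in optimal sequential allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a stochastic bandit belong to a known one-parameter exponential family, the kl-UCB algorithm of Cappé, Garivier, Maillard, Munos and Stoltz [*Ann. Statist.* **41** (2013) 1516–1541] draws a suboptimal arm at most $\log(T)/d+O(\sqrt{\log T})$ times in expectation. Here $d$ is the Kullback–Leibler divergence from that arm to the best one. We describe a single anytime policy that is not told the family and has a smaller remainder. In every regular canonical exponential family its bound is $(\log T-\frac32\log\log T)/d+O(1)$. When the arms are only ordered in likelihood ratio, with a fourth-moment condition on the log-likelihood ratio, its bound is $\log(T)/d+O((\log T)^{1/3})$. Among policies with uniform guarantees, neither the coefficient $3/2$ nor the exponent $1/3$ can be improved. An unknown dominating measure is thus free to second order, while an unknown sufficient statistic costs of the order of $(\log T)^{1/3}$ draws in the worst case.

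## 1. Introduction

In the stochastic multi-armed bandit model, a player repeatedly draws one of $K$ arms and receives a reward from the unknown distribution $\nu_a$ of the arm $a$ that was drawn. The usual illustration is a clinical trial, where each draw of an inferior arm is a patient who could have been treated better. A strategy is judged by the expected number $\mathbb E[N_a(T)]$ of such draws among the first $T$. It is called *anytime* if it does not use the value of $T$.

Let $\nu^\star$ be the distribution of a best arm. Lai and Robbins (1985) showed that, in regular one-parameter models, every consistent strategy satisfies
$$
\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge \frac1{\mathrm{KL}(\nu_a,\nu^\star)} .
$$
Burnetas and Katehakis (1996) extended this bound to larger models. For canonical exponential families, Theorem 1 of Cappé et al. (2013) gives a finite-time counterpart: their kl-UCB algorithm guarantees
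$$
\mathbb E[N_a(T)]\le \frac{\log T}{\mathrm{KL}(\nu_a,\nu^\star)}+O\big(\sqrt{\log T}\big). \tag{1}
$$
The algorithm is built from the divergence function of the family, which must therefore be known.

Later work has improved (1) in two separate directions. The first keeps the model known and reduces the remainder. For bounded rewards, Honda and Takemura (2015) obtained a negative second-order term of order $\log\log T$. Garivier et al. (2022) obtained the numerator $\log T-\log\log T$ when $T$ is known. Garivier, Ménard and Stoltz (2019) showed that the order $-\log\log T$ is the best possible among *uniformly super-fast convergent* strategies. These are the strategies for which $\mathbb E[N_a(T)]\le C\log(T)/\Delta_a^2$, where $\Delta_a$ is the gap between expectations.

The second direction removes the knowledge of the family. The subsampling rule of Chan (2020) attains the Lai–Robbins constant in every canonical exponential family; see also Baudry, Kaufmann and Maillard (2020) and Baudry, Russac and Cappé (2021). For Laplace rewards, which do not form such a family, Chan proves only logarithmic regret. Ramdas (2026) characterizes the product models in which the first-order bound can be attained. All these results are of first order, and they leave open what ignorance of the family costs beyond the leading term.

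We answer this question with one policy, which has no tuning parameter. In every regular canonical exponential family it satisfies
$$
\mathbb E[N_a(T)]\le \frac{\log T-\frac32\log\log T}{\mathrm{KL}(\nu_a,\nu^\star)}+O(1), \tag{2}
$$
and it is uniformly super-fast convergent on compact parameter sets (Theorem 1). The coefficient $3/2$ exceeds the published coefficient $1$, although the policy knows neither the family nor the horizon.

Suppose next that the best arm merely dominates the others in likelihood ratio, as in an exponential family whose increasing sufficient statistic is unknown. Under a fourth-moment condition, the same policy satisfies
$$
\mathbb E[N_a(T)]\le \frac{\log T}{\mathrm{KL}(\nu_a,\nu^\star)}+O\big((\log T)^{1/3}\big) \tag{3}
$$
(Theorem 2). This still improves on the order of the remainder in (1). A version that uses only the ranks of the rewards satisfies (3) with explicit constants. The exponent $1/3$ is optimal (Theorem 3). As a benchmark for (2), we also check that knowing the family would not improve the coefficient $3/2$ (Proposition 2).

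Several ingredients come from earlier work:

- Drawing a list of arms in each round follows Honda and Takemura (2010). Comparisons with a leading arm appear in Lai and Robbins (1985), Chan (2020) and Ramdas (2026).
- One of our tests is a mixture test in the sense of Robbins (1970). The half of an iterated logarithm that such tests pay was identified by Pollak (1978).
- Decreasing densities were used to test stochastic order by Arnold, Henzi and Ziegel (2023); see also Arnold et al. (2026). Hore, Wang and Ramdas (2026) obtain a Kullback–Leibler risk of order $n^{1/3}$ for online monotone density estimation.
- Our deviation inequality bounds a normalizing integral of the type of Shtarkov (1987). It uses the classical description of the faces of a concave majorant [Spitzer (1956), Groeneboom and Pyke (1983)].
- The lower bounds combine the change of measure of Garivier, Ménard and Stoltz (2019) with the redundancy argument of Rissanen (1984) and a hypercube of monotone densities, as in Birgé (1987).

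**Outline.** Section 2 fixes the notation. Section 3 describes the algorithm and reduces its analysis to two facts. Section 4 treats canonical exponential families, and Section 5 treats rewards ordered in likelihood ratio. Section 6 states the lower bounds. The remaining proofs are in Appendices A–C.

## 2. Setup and notation

There are $K\ge2$ arms. Arm $a$ has distribution $\nu_a$ on $\mathbb R$ and distribution function $F_a$. Its $n$th reward is $X_{a,n}=F_a^{-1}(U_{a,n})$, where the $U_{a,n}$ are independent and uniform on $(0,1)$. In particular, $F_a(X_{a,n})\ge U_{a,n}$. When the expectations $\mu_a$ exist, we write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. The regret is then $\sum_a\Delta_a\mathbb E[N_a(T)]$.

### 2.1. Ordered problems

A problem is *ordered* if some arm $a^\star$, with distribution $\nu^\star$ and distribution function $F^\star$, has the following property. For each arm $b$, the log-ratio of the densities of $\nu_b$ and $\nu^\star$ coincides $(\nu_b+\nu^\star)$-almost everywhere with a nonincreasing function $h_b:\mathbb R\to[-\infty,+\infty]$.

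Two standard consequences are that $F^\star\le F_b$, and that $F^\star/F_b$ is nondecreasing on $\{F_b>0\}$. The arms with distribution $\nu^\star$ are called optimal, and $K^\star$ is their number. When expectations are finite, these are exactly the arms of largest expectation. For every other arm,
$$
\delta_b=\sup_x\{F_b(x)-F^\star(x)\}>0 .
$$

### 2.2. Empirical distributions

The algorithm works in rounds, and draws each arm at most once per round. At the start of round $r$, arm $b$ has been drawn $n_b=n_b(r)<r$ times, and $\widehat F_b$ is the empirical distribution function of these rewards. We set
$$
\varepsilon_b=\sqrt{\frac{2\log(Kr)}{n_b}},\qquad H=\min\Big\{1,\ \min_b\big(\widehat F_b+\varepsilon_b\big)\Big\}.
$$
The function $H$ takes values in $(0,1]$ and serves as an upper confidence bound on $F^\star$.

## 3. The algorithm

The algorithm uses two statistics. The first depends only on ranks. For $u\in(0,1]^n$, let $\widehat g$ be the Grenander estimator, that is, the left derivative of the least concave majorant on $[0,1]$ of the empirical distribution function of $u$. For integers $q\ge1$, put
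$$
\phi(y)=(16+y^2)^2,\qquad \chi_q(y)=\log\big(1+\phi(y)/q^2\big),
$$
and define
$$
D_q(u)=\sum_{i=1}^n\Big\{\log\widehat g(u_i)-\chi_q\big(\log\widehat g(u_i)\big)\Big\},\qquad
Z(u)=\max_{q\ge1}\Big\{D_q(u)-\frac n{q^2}-3q\Big\}.
$$
Thus $Z$ is a penalized log-likelihood ratio of decreasing densities against the uniform density. The following deviation inequality is proved in Appendix B.

**Proposition 1.** *The function $Z$ is nonincreasing in each coordinate. If $U_1,U_2,\dots$ are independent and uniform on $(0,1)$, then*
$$
\sum_{n\ge1}\mathbb E\big[e^{Z(U_1,\dots,U_n)}\big]\le\frac12 .
$$

The second statistic is a mixture of estimated likelihood ratios. Let $w$ be the standard log-normal density. It is positive and continuous on $(0,\infty)$, and it has finite moments of all real orders. For $\lambda>0$ and $j\ge1$, let
$$
g_{\lambda,j}(x)=\exp\big(-\lambda\max\{x,-\sqrt j\}\big).
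$$
In round $r$, with $j=\lceil\log r\rceil$, arm $a$ is compared with arm $b$ through
$$
L_{a,b}=\int_0^\infty\prod_{i=1}^{n_a}\frac{g_{\lambda,j}(X_{a,i})}{\widehat m_b(\lambda)}\,w(\lambda)\,\mathrm d\lambda,
\qquad
\widehat m_b(\lambda)=\int g_{\lambda,j}\,\mathrm d\widehat F_b+e^{\lambda\sqrt j}\varepsilon_b .
$$
The total variation of $g_{\lambda,j}$ is $e^{\lambda\sqrt j}$. Hence, whenever $\|\widehat F_b-F_b\|_\infty\le\varepsilon_b$,
$$
\int g_{\lambda,j}\,\mathrm d\nu_b\le\widehat m_b(\lambda)\le\int g_{\lambda,j}\,\mathrm d\nu_b+2e^{\lambda\sqrt j}\varepsilon_b . \tag{4}
$$

> **Algorithm 1.** In round 1, draw each arm once. In round $r\ge2$, with $j=\lceil\log r\rceil$:
>
> 1. Let $\mathcal B_r$ be the set of arms $a$ that pass both of the following tests, or the set of all arms if none does.
>    - (T1) $\widehat F_a-\varepsilon_a\le H$ on $\mathbb R$.
>    - (T2) $Z\big(H(X_{a,1}),\dots,H(X_{a,n_a})\big)\le\log(Kr)$.
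> 2. Let the *leader* $b$ be the most drawn arm of $\mathcal B_r$, with ties broken by index.
> 3. In order of index, draw the leader and every other arm $a\in\mathcal B_r$ that passes the following test.
>    - (T3) $L_{a,b}\le 2e^j/j^2$.

The *rank version* omits (T3) and draws all the arms of $\mathcal B_r$. It uses only comparisons between rewards. In both versions each round contains a draw, so the first $T$ draws take place in rounds $r\le T$.

### 3.1. General analysis of performance

Consider an ordered problem. For a suboptimal arm $b$, let $G_{\lambda,j}=g_{\lambda,j}/\int g_{\lambda,j}\,\mathrm d\nu_b$, and define
$$
\mathcal E_{b,j}=\Big\{\sup_n\int_0^\infty\prod_{i=1}^nG_{\lambda,j}(X_{a^\star,i})\,w(\lambda)\,\mathrm d\lambda>\frac{2e^j}{j^2}\Big\},\qquad
\Gamma_b(T)=\sum_{j=1}^{\lceil\log T\rceil}e^j\,\mathbb P(\mathcal E_{b,j}).
$$
The quantity $\Gamma_b(T)$ measures the time lost because arm $b$ wrongly rejects $a^\star$ in (T3). For the rank version we set $\Gamma_b(T)=0$.

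**Lemma 1.** *Let $T\ge2$, and let $\mathcal S$ be a set of arms containing all the optimal ones. There is a random variable $\rho\ge1$ with $\mathbb E[\rho]\le2+\sum_{b\notin\mathcal S}\Gamma_b(T)$ such that the following statements hold in every round $r$ with $2\rho<r\le T$.*

*(i) Every arm $b$ satisfies $\|\widehat F_b-F_b\|_\infty\le\varepsilon_b$, and every optimal arm passes (T1) and (T2).*

*(ii) Some $b\in\mathcal S$ has $n_b\ge r/(2|\mathcal S|)$. For this arm, $H\le F_b+\eta_r$, where $\eta_r=4\sqrt{|\mathcal S|\log(Kr)/r}$.*

*(iii) If arm $a$ is drawn and $\sup(F_a-F_b)\ge\delta>0$ for all $b\in\mathcal S$, then $n_a\le50|\mathcal S|\log(Kr)/\delta^2$.*

*Proof.* We define three random times, with the convention that the maximum of an empty set is $0$.

Let $\rho_1$ be the last $r\ge2$ for which, for some $b$ and some $n\le r$, the empirical distribution function of $X_{b,1},\dots,X_{b,n}$ is farther than $\sqrt{2\log(Kr)/n}$ from $F_b$. A deviation larger than $\varepsilon$ has probability at most $2e^{-2n\varepsilon^2}$ [Massart (1990)]. Hence $\mathbb E[\rho_1]\le\sum_{r\ge2}2r(Kr)^{-3}\le1/4$.

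Let $\rho_2=K^{-1}\max_b\sup_n e^{Z(U_{b,1},\dots,U_{b,n})}$. By Proposition 1, $\mathbb E[\rho_2]\le1/2$.

Let $\rho_3$ be the largest $e^j$, with $j\le\lceil\log T\rceil$, such that $\mathcal E_{b,j}$ occurs for some $b\notin\mathcal S$. For the rank version, let $\rho_3=0$. Then $\rho=\max\{1,\rho_1,\rho_2,\rho_3\}$ has the stated expectation.

Let $\rho<r\le T$. All the confidence bands are valid, so $H\ge F^\star$. An optimal arm $b$ therefore passes (T1). It also passes (T2), because $H(X_{b,i})\ge U_{b,i}$ and $Z$ is nonincreasing. This proves (i) for all $r>\rho$.

If the leader $b$ is not in $\mathcal S$, then $\mathcal E_{b,j}$ does not occur, since $e^j\ge r>\rho_3$. By (4), $a^\star$ then passes (T3). So an arm of $\mathcal S$ is drawn in round 1 and in every round $r$ with $\rho<r\le T$. At the start of a round $r>2\rho$, the arms of $\mathcal S$ thus have at least $r-\rho>r/2$ draws in total. As $H\le F_b+2\varepsilon_b$ for every $b$, (ii) follows.

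Finally, if $a$ is drawn, then (T1) gives $F_a-2\varepsilon_a\le F_b+\eta_r$ for the arm $b$ of (ii). Since $n_a\le r$, we get $\delta\le(\sqrt8+4)\sqrt{|\mathcal S|\log(Kr)/n_a}$, which gives (iii). ∎

Let $r$ be the round of the last draw of $a$ among the first $T$ draws. Then $N_a(T)=n_a(r)+1\le r$. Under the condition on $\delta$ in (iii), we obtain
$$
\mathbb E[N_a(T)]\le\frac{50|\mathcal S|\log(KT)}{\delta^2}+5+2\sum_{b\notin\mathcal S}\Gamma_b(T). \tag{5}
$$
The sharp bounds need two further facts, which are established separately in each setting.

**Fact to be proven 1.** *For every suboptimal arm $b$, $\Gamma_b(T)$ is bounded in $T$.*

**Fact to be proven 2.** *If arm $a$ is drawn in a sufficiently late round, then a certain random walk lies below a level close to $\log T$ at time $n_a$. The drift of this walk is close to $\mathrm{KL}(\nu_a,\nu^\star)$.*

The next lemma turns Fact 2 into a bound on the number of draws.

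**Lemma 2.** *Let $S_n$ be a sum of $n$ i.i.d. variables with mean $\mu>0$ and central fourth moment at most $v^2$. For $x\ge0$, the time $\sigma=\sup\{n\ge0:S_n\le x\}$ satisfies*
$$
\mathbb E[\sigma]\le \frac x\mu+1+\frac{5v}{\mu^2}.
$$

*Proof.* Let $\tau=\min\{n:S_n>x\}$. Lorden's (1970) inequality states that $\mathbb E[S_\tau-x]\le\mathbb E[(S_1)_+^2]/\mu$. Wald's identity then gives $\mathbb E[\tau]\le x/\mu+1+v/\mu^2$.

By the strong Markov property, $\sigma-\tau$ is stochastically smaller than $\sigma_0=\sup\{k\ge0:S_k\le0\}$. Doob's inequality for the reverse martingale $S_k/k$ yields
$$
\mathbb P\{\sigma_0\ge n\}\le\mu^{-4}\,\mathbb E\big[(S_n/n-\mu)^4\big]\le \frac{3v^2}{n^2\mu^4}.
$$
Since $\sum_{n\ge1}\min\{1,y^2/n^2\}\le2y$, we obtain $\mathbb E[\sigma_0]\le2\sqrt3\,v/\mu^2$. ∎

## 4. Rewards in an unknown canonical exponential family

In this section, arm $b$ has density $\exp(\theta_bx-A(\theta_b))$ with respect to a measure that is common to all arms and is not a point mass. The family is regular, meaning that its natural parameter space $\Theta$ is open. This is the setting of Theorem 1 of Cappé et al. (2013), except that the player knows neither the measure nor $A$. Every such problem is ordered. We write $d(\mu,\mu')$ for the Kullback–Leibler divergence between the members of the family with expectations $\mu$ and $\mu'$.

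**Theorem 1.** *Let $\Theta_0\subset\Theta$ be a compact interval containing $\theta_1,\dots,\theta_K$. Under Algorithm 1, every suboptimal arm $a$ satisfies, for all $T\ge3$,*
$$
\mathbb E[N_a(T)]\le\frac{\log T-\frac32\log\log T}{d(\mu_a,\mu^\star)}+C_1 \tag{6}
$$
*and*
$$
\mathbb E[N_a(T)]\le\frac{C_2\log T}{\Delta_a^2}. \tag{7}
$$
*The constant $C_2$ depends only on the family, $\Theta_0$ and $K$. The constant $C_1$ depends in addition on a lower bound for the positive gaps. If the family is supported by $[0,1]$, then (7) holds on all of $\Theta$, with $C_2$ depending only on $K$.*

The proof is in Appendix A. The coefficient $3/2=2-1/2$ has two sources. The threshold of (T3) is of order $r/\log^2r$, which saves $2\log\log T$. Mixing over $\lambda$ gives back $\frac12\log\log T$.

Ville's inequality alone cannot justify so low a threshold, since it gives only $\Gamma_b(T)=O(\log^3T)$. The key step is the inequality
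$$
\int G_{\lambda,j}^{\,1+(\theta_{a^\star}-\theta_b)/\lambda}\,\mathrm d\nu^\star\le1 . \tag{8}
$$
It holds in every canonical family, for every $\lambda$ and at every truncation level.

## 5. Rewards ordered in likelihood ratio

We now assume only that the problem is ordered. For a suboptimal arm $a$, let
$$
\kappa_a=\mathrm{KL}(\nu_a,\nu^\star),\qquad M_a=\int(16+h_a^2)^2\,\mathrm d\nu_a .
$$
The quantity $M_a$ is finite in every regular exponential family with an increasing sufficient statistic. It is also finite for the Laplace and logistic location families, and for uniform distributions on $[0,\theta]$.

**Theorem 2.** *Consider an ordered problem and a suboptimal arm $a$ with $M_a<\infty$. For $T\ge2$, let $q$ be the smallest positive integer such that*
$$
q^2\ge\frac{6M_a}{\kappa_a}\qquad\text{and}\qquad q^3\ge\frac{6M_a\log(KT)}{\kappa_a}.
$$
*Then both versions of Algorithm 1 satisfy*
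$$
\mathbb E[N_a(T)]\le\frac{\log(KT)}{\kappa_a}+\Big(\frac7{\kappa_a}+\frac{400K^\star}{\delta_a^2}\Big)q+\frac{200K^\star\log(4K)}{\delta_a^2}+\frac{320\sqrt{M_a}}{\kappa_a^2}+6+2\Gamma .
$$
*Here $\Gamma$ is the sum of $\sup_T\Gamma_b(T)$ over the suboptimal arms. It is finite, and it is zero for the rank version.*

The proof is in Appendix B. Since $q=O((\log T)^{1/3})$, the theorem implies (3). The exponent comes from a balance between two costs. The penalty reduces the drift of the statistic by $O(q^{-2})$, over about $\log T$ draws. In exchange, the maximization over all decreasing densities raises the threshold by only $O(q)$.

## 6. Lower bounds

As in Garivier, Ménard and Stoltz (2019), the second-order lower bounds concern strategies with a uniform guarantee. The proofs are in Appendix C.

### 6.1. Unknown sufficient statistic

Let $\mathcal G$ be the set of monotone probability densities on $[0,1]$ with values in $[1/2,3/2]$. Each $g\in\mathcal G$ defines an ordered problem with two arms: arm 1 is uniform, and arm 2 has density $g$. We require only that, for some $p\ge1$, the suboptimal arm $b$ of each such problem satisfies
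$$
\mathbb E[N_b(T)]\le\Big(\frac{p\log T}{\delta_b}\Big)^p\qquad\text{for all }T\ge3. \tag{9}
$$
Let $\mathcal G_0\subset\mathcal G$ consist of the Lipschitz densities with derivative in $[-3/2,-1/2]$. With $\kappa(g)=\int g\log g$, put
$$
\mathcal R_T=\sup_{g\in\mathcal G_0}\Big\{\mathbb E_g[N_2(T)]-\frac{\log T}{\kappa(g)}\Big\}.
$$

**Theorem 3.** *There are numerical constants $c_1,c_2>0$ with the following properties.*

*(a) Every strategy satisfying (9) has $\mathcal R_T\ge c_1(\log T)^{1/3}$ for all large $T$.*

*(b) Both versions of Algorithm 1 satisfy (9), and have $\mathcal R_T\le c_2(\log T)^{1/3}$ for all $T\ge3$.*

For $g\in\mathcal G_0$, the two arms belong to an exponential family with the strictly increasing sufficient statistic $-\log g$. If this statistic were known, applying it to the rewards would produce a canonical family, and (6) would hold. Theorem 3 therefore measures the cost of not knowing it.

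A strategy that only compares rewards is unaffected by this transformation. For such strategies satisfying (9), the exponent $1/3$ is thus optimal in the worst case over canonical exponential families as well.

### 6.2. A benchmark for known families

**Proposition 2.** *Fix a regular canonical exponential family, $K=2$ and $\theta_1\in\Theta$. Let $\Theta_1\subset\Theta\cap(-\infty,\theta_1)$ be a compact interval of positive length. Consider an anytime strategy, which may depend on the family, satisfying a bound of the form (7) on every compact subset of $\Theta$. Then*
$$
\limsup_{T\to\infty}\int_{\Theta_1}\Big\{d(\mu_2,\mu_1)\,\mathbb E_{\theta_2}[N_2(T)]-\log T+\tfrac32\log\log T\Big\}\,\mathrm d\theta_2>-\infty .
$$

The constant $C_1$ in (6) is uniform over $\theta_2\in\Theta_1$. In this averaged sense, knowing the family cannot improve (6) by a term that tends to infinity.

## 7. Conclusion

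A single anytime policy can attain the Lai–Robbins constant without knowing the family, with a remainder of smaller order than the one in (1). Its second-order term is $-\frac32\log\log T$, divided by the divergence, when only the dominating measure is unknown. It is of order $(\log T)^{1/3}$ when the sufficient statistic is unknown too. Both terms are optimal in the senses of Section 6.

These are statements about the dependence on $T$. Our constants are large and, unlike those of Cappé et al. (2013), depend on the other arms. We do not claim an advantage over a correctly specified kl-UCB at moderate horizons. The sharp constant in front of $(\log T)^{1/3}$ remains open.

## Appendix A: Proof of Theorem 1

We use Chebyshev's association inequality: two nondecreasing functions of a real random variable have nonnegative covariance. For each arm $b$, write $\lambda_b=\theta_{a^\star}-\theta_b$.

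### A.1. Proof of Fact 1

**Lemma 3.** *Consider any ordered problem, a suboptimal arm $b$ and $j\ge1$. Let $\gamma\ge0$ be a measurable function such that $\int G_{\lambda,j}^{1+\gamma(\lambda)}\,\mathrm d\nu^\star\le1$ for all $\lambda>0$. Then*
$$
e^j\,\mathbb P(\mathcal E_{b,j})\le j^2\int_0^\infty e^{-j\gamma(\lambda)/4}\,w(\lambda)\,\mathrm d\lambda .
$$
*The choice $\gamma=0$ is always admissible, so that $\Gamma_b(T)\le\lceil\log T\rceil^3$.*

*Proof.* Let $x=e^j/j^2$, and note that $x\ge e^{j/4}$. For $y\ge0$ we have $y\le x+x^{-\gamma}y^{1+\gamma}$. On $\mathcal E_{b,j}$, the nonnegative supermartingale
$$
\int_0^\infty x^{-\gamma(\lambda)}\prod_{i=1}^nG_{\lambda,j}(X_{a^\star,i})^{1+\gamma(\lambda)}\,w(\lambda)\,\mathrm d\lambda
$$
therefore exceeds $x$ for some $n$. Ville's inequality gives the bound. The choice $\gamma=0$ is admissible because $g_{\lambda,j}$ is nonincreasing and $F^\star\le F_b$. ∎

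We now prove (8). Let $\mathbb E_b$ denote expectation for $X\sim\nu_b$, and put
$$
Y=\max\{X,-\sqrt j\},\qquad g=e^{-\lambda Y},\qquad V=e^{\lambda_b(X-Y)},\qquad \gamma=\lambda_b/\lambda .
$$
Both $Y$ and $V$ are nondecreasing functions of $X$. The density of $\nu^\star$ with respect to $\nu_b$ is proportional to $e^{\lambda_bX}=Vg^{-\gamma}$. Applying the association inequality to the numerator and to the denominator, and then Jensen's inequality, we get
$$
\int g^{1+\gamma}\,\mathrm d\nu^\star=\frac{\mathbb E_b[gV]}{\mathbb E_b[Vg^{-\gamma}]}\le\frac{\mathbb E_b[g]}{\mathbb E_b[g^{-\gamma}]}\le\big(\mathbb E_b[g]\big)^{1+\gamma}.
$$
This is (8).

Apply Lemma 3 with $\gamma(\lambda)=\lambda_b/\lambda$. The inequality $u^2e^{-u}\le4e^{-2}$ and the identity $\int\lambda^2w=e^2$ bound each term of $\Gamma_b(T)$ by $64/\lambda_b^2$. Since $u^4e^{-u}$ is bounded, each term is also at most a numerical multiple of $j^{-2}\lambda_b^{-4}$. Hence, for a numerical constant $C_0$,
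$$
\Gamma_b(T)\le\min\Big\{\frac{64\lceil\log T\rceil}{\lambda_b^2},\ \frac{C_0}{\lambda_b^4}\Big\}. \tag{10}
$$

### A.2. Proof of the uniform bound (7)

Write $F_\theta$ and $\mu(\theta)$ for the distribution function and the expectation at parameter $\theta$. There is a $c>0$ such that, for $\theta<\theta'$ in $\Theta_0$,
$$
\min\big\{\theta'-\theta,\ \sup(F_\theta-F_{\theta'})\big\}\ge c\,\big(\mu(\theta')-\mu(\theta)\big). \tag{11}
$$
Indeed, $\mathrm d\mu/\mathrm d\theta=A''$ is bounded on $\Theta_0$. Moreover, if $x_0$ satisfies $0<F_\theta(x_0)<1$, then $\partial_\theta F_\theta(x_0)=\mathrm{Cov}_\theta(\mathbb I_{\{X\le x_0\}},X)$ is negative and continuous in $\theta$. For a family supported by $[0,1]$, (11) holds on all of $\Theta$ with $c=1$. This is because $A''\le1/4$ and $\mu(\theta')-\mu(\theta)=\int_0^1(F_\theta-F_{\theta'})$.

Take $\mathcal S=\{b:\Delta_b\le\Delta_a/2\}$. By (11), we may use $\delta=c\Delta_a/2$ in (5), and $\lambda_b\ge c\Delta_a/2$ for all $b\notin\mathcal S$. The first bound in (10) now gives (7), since $\Delta_a$ is bounded.

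### A.3. Proof of Fact 2 and of the bound (6)

Below, $C$ denotes constants with the same dependence as $C_1$. Write $\ell=\log T$ and $d=d(\mu_a,\mu^\star)$. Since $N_a(T)\le T$, we may assume that $T$ is larger than any given such constant.

Take for $\mathcal S$ the set of optimal arms. By (10), $\mathbb E[\rho]\le C$. By Lemma 1(iii), every suboptimal arm $b$ satisfies
$$
n_b(r)\le\max\big\{2\rho,\ 1+50K\log(Kr)/\delta_b^2\big\}\qquad\text{for } r\le T.
$$
By (11), there is an $r_0\le C$ such that the right-hand side is smaller than $r/(2K)$ whenever $r>\max\{4K\rho,r_0\}$. In such rounds, Lemma 1(i)–(ii) shows that the leader is optimal and has at least $r/(2K)$ draws.

Suppose that $a$ is drawn in such a round $r\le T$. If $r<e^{\sqrt\ell}$, then Lemma 1(iii) gives $n_a\le n_0$, for an integer $n_0\le C\sqrt\ell$.

Now assume that $r\ge e^{\sqrt\ell}$, and let $b$ be the leader. Put
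$$
\mathcal J=[\lambda_a-\ell^{-1/2},\lambda_a+\ell^{-1/2}],\qquad \Lambda(\lambda)=A(\theta_{a^\star}-\lambda)-A(\theta_{a^\star}).
$$
Since $\Theta$ is open, $\Lambda$ and $\Lambda''$ are bounded by $C$ on $\mathcal J$. For $\lambda\in\mathcal J$,
$$
2e^{\lambda\sqrt j}\varepsilon_b\le 4e^{2\lambda_a\sqrt{1+\log r}}\sqrt{K\log(Kr)/r}\le r^{-1/4}\le1/\ell .
$$
As $g_{\lambda,j}(x)\le e^{-\lambda x}$, (4) gives $\log\widehat m_b\le\Lambda+C/\ell$ on $\mathcal J$. The interval $\mathcal J$ is centered at $\lambda_a$, so the average of $\Lambda$ over it is at most $\Lambda(\lambda_a)+C/\ell$.

Restrict the integral defining $L_{a,b}$ to $\mathcal J$, and apply Jensen's inequality under the uniform distribution on $\mathcal J$. Since $\sqrt j\ge\ell^{1/4}$, we obtain
$$
\log L_{a,b}\ge S_{n_a}-\tfrac12\log\ell-C,
$$
where $S_n$ is the random walk with increments
$$
W_i=-\lambda_a\max\{X_{a,i},-\ell^{1/4}\}-\Lambda(\lambda_a)-C/\ell .
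$$
This walk does not depend on $r$. The truncation increases the expectation of $X_{a,i}$ by at most $\mathbb E|X_{a,1}|^5/\ell$. Also, $-\lambda_a\mu_a-\Lambda(\lambda_a)=d$. Hence $\mathbb E[W_1]\ge d-C/\ell$, and $\mathbb E[W_1^4]\le C$.

Arm $a$ is not the leader, so it passed (T3). As $2\le j\le\lceil\ell\rceil$, the threshold is at most $2e^{\ell+1}/\ell^2$. Therefore
$$
S_{n_a}\le x:=\ell-\tfrac32\log\ell+C .
$$
This is Fact 2.

Let $\sigma$ be as in Lemma 2, and consider the last draw of $a$. In all cases,
$$
N_a(T)\le4K\rho+r_0+1+\sigma+n_0\,\mathbb I_{\{\sigma<n_0\}} .
$$
Lemma 2 gives $\mathbb E[\sigma]\le x/(d-C/\ell)+C\le x/d+C$. By Markov's inequality,
$$
n_0\,\mathbb P\{\sigma<n_0\}\le n_0\,\mathbb P\{S_{n_0}>x\}\le n_0^2\,\mathbb E|W_1|/x\le C .
$$
This proves (6). ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

### B.1. The penalty

Fix $q$ and write $\chi=\chi_q$. Direct computation gives $|\phi'|\le\phi/2$ and $0\le\phi''\le3\phi/8$. It follows that
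$$
0\le\chi\le\phi/q^2,\qquad|\chi'|\le\tfrac12\min\{1,\phi/q^2\},\qquad-\tfrac14\le\chi''\le\tfrac38 .
$$
Define
$$
\Phi(z)=z\{\log z-\chi(\log z)\},\qquad \xi(y)=y-\chi(y)-\chi'(y),\qquad \Psi(y)=e^y\{1-\chi'(y)\},
$$
with $\Phi(0)=0$. Then $\Phi'(e^y)=1+\xi(y)$, $1/8\le\xi'\le2$ and $\Psi'=e^y\xi'$. So $\Phi$ is continuous and convex on $[0,\infty)$, and $\xi$ and $\Psi$ are increasing. Moreover,
$$
\xi(y)\ge y-\frac{3\phi(y)}{2q^2},\qquad 0\le\Psi(y)\le e^y\min\Big\{\frac32,\ 1+\frac{\phi(y)}{2q^2}\Big\}. \tag{12}
$$
The tangent to $\Phi$ at $e^y$ gives, for all $z\ge0$,
$$
\Phi(z)\ge z\{1+\xi(y)\}-\Psi(y). \tag{13}
$$

### B.2. Proof of Proposition 1

Suppose that the concave majorant has $m$ faces of positive slope. Let the $i$th face have length $t_i$ and contain $k_i$ observations, counting its right endpoint. Its slope is $e^{y_i}=k_i/(nt_i)$, and $y_1>\dots>y_m$. Thus
$$
D_q(u)=\sum_{i=1}^mk_i\{y_i-\chi(y_i)\}=n\int_0^1\Phi(\widehat g). \tag{14}
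$$

*Monotonicity.* We use the inequality of Hardy, Littlewood and Pólya (1929). Let $f_1,f_2$ be bounded nonincreasing functions on $[0,1]$ with equal integrals, such that $\int_0^tf_1\ge\int_0^tf_2$ for all $t$. Then $\int\Phi(f_1)\ge\int\Phi(f_2)$ for every continuous convex $\Phi$. Decreasing a coordinate of $u$ raises the concave majorant and leaves its values at $0$ and $1$ unchanged. By (14), it cannot decrease $D_q$, and so it cannot decrease $Z$.

*Law of the faces.* For $n$ independent uniform variables, we compute the density of $(t_1,\dots,t_m)$ on the event that the face sizes are $(k_1,\dots,k_m)$. There are $n!/\prod k_i!$ ways to assign the observations to the faces. For each face, there are $k_i$ choices for the observation at its right endpoint.

The other $k_i-1$ observations must lie within the face and keep the empirical distribution function below the chord. This set of configurations has volume $t_i^{k_i-1}/k_i$. Indeed, the $k_i$ spacings are exchangeable. Almost surely, exactly one of their cyclic shifts has its $s$th partial sum larger than $st_i/k_i$ for every $1\le s<k_i$. The density is therefore
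$$
n!\prod_{i=1}^m\frac{t_i^{k_i-1}}{k_i!}\qquad\text{on }\Big\{\sum_it_i\le1,\ y_1>\dots>y_m\Big\}.
$$

*The exponential moment.* Put $s_k=k^ke^{-k}/k!$. Multiply the density by $e^{D_q}$, change variables from $t_i$ to $y_i$, and drop the constraint $\sum t_i\le1$. This gives
$$
s_n\,\mathbb E\big[e^{D_q(U_1,\dots,U_n)}\big]\le\sum_{m\ge1}\ \sum_{k_1+\dots+k_m=n}\ \int_{y_1>\dots>y_m}\prod_{i=1}^ms_{k_i}e^{-k_i\chi(y_i)}\,\mathrm dy .
$$
Summing over $n$ removes the constraint on the $k_i$, and the integrand becomes symmetric in $y$. Hence
$$
\sum_{n\ge1}s_n\,\mathbb E\big[e^{D_q(U_1,\dots,U_n)}\big]\le\exp\Big(\int_{\mathbb R}\sum_{k\ge1}s_ke^{-k\chi(y)}\,\mathrm dy\Big).
$$
We have $s_k\le(2\pi k)^{-1/2}\le(2\sqrt k)^{-1}\le\binom{2k}k4^{-k}$. The inner sum is therefore at most
$$
\big(1-e^{-\chi(y)}\big)^{-1/2}-1=\sqrt{1+q^2/\phi(y)}-1\le\frac q{16+y^2},
$$
whose integral is $\pi q/4\le q$.

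Finally, $s_n\ge1/(e\sqrt n)$ and $e^{-n/q^2}\le q/\sqrt n$, so that $e^{-n/q^2}\le e\,q\,s_n$. Bounding the maximum over $q$ by a sum, we conclude that
$$
\sum_{n\ge1}\mathbb E\big[e^{Z(U_1,\dots,U_n)}\big]\le\sum_{q\ge1}e\,q\,e^{-2q}=\frac{e^{-1}}{(1-e^{-2})^2}\le\frac12 .\qquad∎
$$

### B.3. Proof of Fact 1

Let $b$ be suboptimal. By right-continuity, there are $x_0<x_1$ with $F_b(x_0)>0$ and $\beta:=1-F^\star(x_1)/F_b(x_1)>0$. Since $F^\star/F_b$ is nondecreasing, $F_b-F^\star\ge\beta F_b$ on $(-\infty,x_1]$. In this subsection, the positive constants $c,c',C$ depend only on $x_0$, $x_1$ and lower bounds for $\beta$ and $F_b(x_0)$.

Let $j\ge x_0^2$ and $g=g_{\lambda,j}$. Integration by parts, followed by the association inequality in the last step, gives
$$
\begin{aligned}
\int g\,\mathrm d\nu_b-\int g\,\mathrm d\nu^\star&=\int(F_b-F^\star)\,\mathrm d(-g)\ \ge\ \beta\int\big(g-g(x_1)\big)_+\,\mathrm d\nu_b\\
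&\ge\beta\big(1-e^{-\lambda(x_1-x_0)}\big)\int_{(-\infty,x_0]}g\,\mathrm d\nu_b\\
&\ge\beta\big(1-e^{-\lambda(x_1-x_0)}\big)F_b(x_0)\int g\,\mathrm d\nu_b .
\end{aligned}
$$
Thus $\int G_{\lambda,j}\,\mathrm d\nu^\star\le\exp(-c\lambda/(1+\lambda))$. Also, $\int g\,\mathrm d\nu_b\ge e^{-\lambda x_0}F_b(x_0)$, so that $\sup G_{\lambda,j}\le\exp(C(1+\lambda)\sqrt j)$. Lemma 3 therefore applies with
$$
\gamma(\lambda)=\frac{c'\lambda}{(1+\lambda)^2\sqrt j}.
$$
Since $u^8e^{-u}$ is bounded, it yields
$$
e^j\,\mathbb P(\mathcal E_{b,j})\le\frac C{j^2}\int_0^\infty\frac{(1+\lambda)^{16}}{\lambda^8}\,w(\lambda)\,\mathrm d\lambda .
$$
This is summable in $j$. For $j<x_0^2$ we use $\gamma=0$. Hence $\sup_T\Gamma_b(T)\le C$.

### B.4. Proof of Fact 2

Write $h=h_a$, $\kappa=\kappa_a$ and $M=M_a$, and note that $M\ge256$. Since $M<\infty$, we have $\mathrm d\nu_a=e^h\,\mathrm d\nu^\star$. Let $\bar h=\max\{-q,\min\{h,q\}\}$, and put
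$$
W(x)=\xi\big(\bar h(x)\big)-3e^{-q}-\frac{1+M/2}{q^2}.
$$

**Lemma 4.** *If $H\le F^\star+e^{-2q}$, then for all real $x_1,\dots,x_n$,*
$$
Z\big(H(x_1),\dots,H(x_n)\big)\ge\sum_{i=1}^nW(x_i)-3q .
$$
*Under $\nu_a$, the function $W$ has mean at least $\kappa-3M/q^2$ and central fourth moment at most $256M$.*

*Proof.* Let $\eta=e^{-2q}$. Define a nonincreasing function $f$ on $(0,1]$ by $f(u)=q$ for $u\le\eta$, and $f(u)=\bar h\big((F^\star)^{-1}(u-\eta)\big)$ for $u>\eta$. The assumption on $H$ gives $f(H(x))\ge\bar h(x)$ for all $x$.

Let $u_i=H(x_i)$. The distribution with density $\widehat g$ is stochastically smaller than the empirical distribution of the $u_i$, and $\xi\circ f$ is nonincreasing. By (13) and (14),
$$
D_q(u)\ge n\int_0^1\widehat g\,\{1+\xi(f)\}-n\int_0^1\Psi(f)\ge\sum_{i=1}^n\big\{1+\xi(\bar h(x_i))\big\}-n\int_0^1\Psi(f).
$$
By (12) and the monotonicity of $\Psi$,
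$$
\int_0^1\Psi(f)\le\eta\Psi(q)+\Psi(-q)+\int_{\{|h|<\infty\}}\Psi(h)\,\mathrm d\nu^\star\le3e^{-q}+1+\frac M{2q^2}.
$$
The first claim follows.

For the mean, note that $(y-q)_+\le4|y|^3/(27q^2)\le\phi(y)/(54q^2)$ and $3e^{-q}\le2/q^2$. Using (12) and $\phi(\bar h)\le\phi(h)$, we get
$$
\int W\,\mathrm d\nu_a\ge\kappa-\frac1{q^2}\Big(\frac M{54}+\frac{3M}2+2+1+\frac M2\Big)\ge\kappa-\frac{3M}{q^2}.
$$
Finally, $\xi$ is 2-Lipschitz. For independent $X,X'\sim\nu_a$, the central fourth moment is at most
$$
\mathbb E\big[(W(X)-W(X'))^4\big]\le16\,\mathbb E\big[(\bar h(X)-\bar h(X'))^4\big]\le256M .\qquad∎
$$

### B.5. Proof of Theorem 2

Take for $\mathcal S$ the set of optimal arms, so that $\mathbb E[\rho]\le2+\Gamma$. The constant $\Gamma$ is finite by Section B.3. Let $\ell=\log(KT)$, and suppose that $a$ is drawn in a round $r$ with $2\rho<r\le T$.

If $\eta_r>e^{-2q}$, then $Kr<16K^2e^{4q}\log(Kr)\le16K^2e^{4q}\sqrt{Kr}$. Hence $\log(Kr)\le8q+4\log(4K)$, and Lemma 1(iii) gives
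$$
n_a\le\frac{200K^\star\{2q+\log(4K)\}}{\delta_a^2}.
$$

If $\eta_r\le e^{-2q}$, then Lemma 1(ii), Lemma 4 and (T2) give $\sum_{i\le n_a}W(X_{a,i})\le\ell+3q$. So $n_a\le\sigma$, where $\sigma$ is the time of Lemma 2 for this walk at level $\ell+3q$.

By the choice of $q$, we have $3M/q^2\le\kappa/2$ and $6M\ell/(\kappa q^2)\le q$. Lemma 2, with $v=16\sqrt M$, then yields
$$
\mathbb E[\sigma]\le\frac\ell\kappa+\frac{6M\ell}{\kappa^2q^2}+\frac{6q}\kappa+1+\frac{320\sqrt M}{\kappa^2}
\le\frac{\ell+7q}\kappa+1+\frac{320\sqrt M}{\kappa^2}.
$$
Considering the last draw of $a$, we have
$$
N_a(T)\le2\rho+1+\sigma+\frac{200K^\star\{2q+\log(4K)\}}{\delta_a^2}.
$$
Taking expectations proves the theorem. ∎

## Appendix C: Proofs of the lower bounds

Let $K=2$ and $\ell=\log T$, and keep the distribution of arm 1 fixed. Let $\mathcal H_T$ be the history of the first $T$ draws, including any auxiliary randomization. Its law is $\mathbb P_\omega$ when arm 2 has distribution $\nu_\omega$, and $\mathbb P'$ when arm 2 has distribution $\nu'$. The parameter $\omega$ is drawn from a prior $\Pi$, and $I$ denotes mutual information.

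**Lemma 5.** *Suppose that, under each $\nu_\omega$, the mean and the variance of $\log(\mathrm d\nu_\omega/\mathrm d\nu')$ are at most $D$. Let $E$ be an event determined by $\mathcal H_T$ such that $\mathbb P'(E)\le\alpha$ and $\mathbb P_\omega(E^c)\le\alpha$ for all $\omega$, where $\alpha\le T^{-3/4}$. Then*
$$
\int\mathbb E_\omega[N_2(T)]\,\mathrm{KL}(\nu_\omega,\nu')\,\mathrm d\Pi(\omega)\ge I(\omega;\mathcal H_T)+(1-\alpha)\log\frac1\alpha-\log2 . \tag{15}
$$
*Moreover, with $n=\lfloor\ell/(4D)\rfloor$,*
$$
\mathbb P_\omega\{N_2(T)<n\}\le4/\ell+2T^{-1/4}. \tag{16}
$$

*Proof.* By the chain rule, the left-hand side of (15) equals
$$
\int\mathrm{KL}(\mathbb P_\omega,\mathbb P')\,\mathrm d\Pi=I(\omega;\mathcal H_T)+\mathrm{KL}(\overline{\mathbb P},\mathbb P'),\qquad\text{where }\overline{\mathbb P}=\int\mathbb P_\omega\,\mathrm d\Pi .
$$
By data processing, the last divergence is at least $\overline{\mathbb P}(E)\log(1/\mathbb P'(E))-\log2$. This proves (15).

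The log-likelihood ratio of $\mathcal H_T$ is $R_{N_2(T)}$, where $R_k=\sum_{i\le k}\log(\mathrm d\nu_\omega/\mathrm d\nu')(X_{2,i})$. A change of measure on $E\cap\{R_{N_2(T)}\le\ell/2\}$ gives
$$
\mathbb P_\omega\{N_2(T)<n\}\le\mathbb P_\omega\Big\{\max_{k\le n}R_k>\ell/2\Big\}+\alpha+\sqrt T\alpha .
$$
By Kolmogorov's inequality, the first term is at most $nD/(\ell/4)^2\le4/\ell$. ∎

### C.1. Proof of Theorem 3

Every $g\in\mathcal G_0$ satisfies
$$
\int_0^{1/2}g-\frac12=\frac12\int_0^{1/2}\{g(x)-g(x+\tfrac12)\}\,\mathrm dx\ge\frac1{16}.
$$
Hence $\delta_2\ge1/16$. By Pinsker's inequality and the bound $g\le3/2$, we also have $1/128\le\kappa(g)\le1$.

*Part (b).* Property (9) follows from (5) and the last claim of Lemma 3. On $\mathcal G_0$, the quantity $M_2$ is uniformly bounded. Section B.3 applies with $x_0=1/4$, $x_1=1/2$, $F_2(x_0)\ge1/4$ and $\beta\ge1/16$, so $\Gamma$ is uniformly bounded too. Theorem 2 gives the claim.

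*Part (a).* Let $T$ be large, and put $n=\lfloor\ell/8\rfloor$ and $m=\lfloor n^{1/3}/20\rfloor$. For $1\le k\le m$, define
$$
\psi_k(x)=\frac{\sin(2\pi mx)}{4\pi m}\,\mathbb I_{\{(k-1)/m\le x<k/m\}},\qquad\text{so that}\qquad e_m:=\int\psi_k^2=\frac1{32\pi^2m^3}.
$$
Let $\omega$ be uniform on $\{-1,1\}^m$, and let $\nu_\omega$ have density
$$
g_\omega(x)=\frac32-x+\sum_{k=1}^m\omega_k\psi_k(x).
$$
This density belongs to $\mathcal G_0$.

Let $\nu'$ have density $1+(x-\frac12)/\ell$, which belongs to $\mathcal G$. In the corresponding problem, arm 1 is suboptimal, with $\delta_1=1/(8\ell)$. Furthermore, $\mathrm{KL}(\nu_\omega,\nu')\le\kappa(g_\omega)+1/\ell$. By (9) and Markov's inequality, Lemma 5 applies with
$$
E=\{N_2(T)\le T/2\},\qquad D=2,\qquad \alpha=2(16p\ell^2)^p/T .
$$

Estimate $\omega_k$ by the sign of
$$
\frac1n\sum_{i=1}^n\psi_k(X_{2,i})-\int_0^1\psi_k(x)\Big(\frac32-x\Big)\mathrm dx
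$$
if $N_2(T)\ge n$, and arbitrarily otherwise. The displayed variable has mean $\omega_ke_m$ and variance at most $3e_m/(2n)$. By Chebyshev's inequality, its sign is wrong with probability at most $48\pi^2m^3/n<0.06$. By (16), the estimator therefore errs with probability at most $1/10$ when $T$ is large.

The coordinates of $\omega$ are independent, so Fano's inequality gives
$$
I(\omega;\mathcal H_T)\ge\sum_{k=1}^m I(\omega_k;\mathcal H_T)\ge m/3 .
$$
By (15), some $\omega$ satisfies
$$
\mathbb E_\omega[N_2(T)]\,\big\{\kappa(g_\omega)+1/\ell\big\}\ge\ell+m/3-O(\log\ell).
$$
Since $1/128\le\kappa(g_\omega)\le1$, it follows that $\mathcal R_T\ge m/3-O(\log\ell)$. As $m\sim\ell^{1/3}/40$, this proves (a). ∎

### C.2. Proof of Proposition 2

Here $C$ denotes constants that do not depend on the large integer $J$. Let $\omega=\theta_2$ be uniform on $\Theta_1$, and let $\nu'$ have parameter $\theta_1+1/J$.

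By (7), $\mathbb E'[N_1(4^J)]\le CJ^3$. The strategy is anytime, so this expectation is at least the sum of its increments over the $J$ dyadic blocks between $2^J$ and $4^J$. Hence some $T=2^k$, with $J<k\le2J$, satisfies
$$
\mathbb E'[N_1(T)-N_1(T/2)]\le CJ^2 .
$$
Let $E=\{N_1(T)-N_1(T/2)>T/4\}$. On $E^c$ we have $N_2(T)\ge T/4$, while $\mathbb E_\omega[N_2(T)]\le C\ell$ by (7). Lemma 5 thus applies with $\alpha=C\ell^2/T$ and a constant $D$.

If $N_2(T)\ge n$, estimate $\omega$ by projecting the mean of the first $n$ rewards of arm 2 onto $A'(\Theta_1)$ and applying $(A')^{-1}$. Otherwise, use a fixed point of $\Theta_1$. By (16), the mean squared error is at most $C/\ell$. The Gaussian distribution maximizes differential entropy for a given second moment, so
$$
I(\omega;\mathcal H_T)\ge\tfrac12\log\ell-C .
$$
Finally, $\mathrm{KL}(\nu_\omega,\nu')\le d(\mu_2,\mu_1)+C/\ell$. Inequality (15) now gives
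$$
\int d(\mu_2,\mu_1)\,\mathbb E_\omega[N_2(T)]\,\mathrm d\Pi\ge\ell-\tfrac32\log\ell-C .
$$
These values of $T$ tend to infinity with $J$, which proves the proposition. ∎
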